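# Quantum Algorithm for Online Exp-concave Optimization in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a quantum computer can reduce the time needed for logarithmic regret in online exp-concave optimization. He, Liu, Liu, Li and Lui (2024) obtain $O(n\log T)$ regret in dimension $n$ over $T$ rounds, against a completely adaptive adversary. Each of their rounds uses four quantum zeroth-order queries, $O(n^2)$ operations and a Mahalanobis projection. The fastest published method with this regret still uses order $n^2$ operations per round, even with exact gradients. Given quantum read access to classical memory, we attain the same regret with one query, one Euclidean projection and time $\widetilde O(n^{2-c})$ in every round, for an absolute constant $c>0$. For each $\varepsilon>0$, the amortized time can be lowered to $\widetilde O(n^{3/2+\varepsilon})$ once $T$ exceeds a polynomial in $n$.

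## 1. Introduction

In online convex optimization, a player picks $x_t$ from a known compact convex set $\mathcal K\subseteq\mathbb R^n$ in each of $T$ rounds. An adversary answers with a convex loss $f_t$, and the player receives feedback about it. Performance is measured by the regret
$$R(T)=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^T f_t(u).$$
We work with the following losses, which arise in regression and portfolio selection.

**Definition 1 (Exp-concave functions).** For $\alpha>0$, we call $f$ *$\alpha$-exp-concave* on a convex set if $e^{-\alpha f}$ is concave there.

With gradient feedback, the online Newton step (Hazan et al., 2007) has regret $O((DG+1/\alpha)n\log T)$, where $D$ bounds the diameter and $G$ the gradients. The rate $n\log T$ is optimal for exp-concave losses (Ordentlich & Cover, 1998). Theorem 1 of He et al. (2024) attains this bound from $O(1)$ quantum evaluations per round.

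The orders of the regret and of the query count are thus settled, but the player's computation remains expensive. Estimating the gradient takes $\widetilde O(n)$ gates, whereas the Newton update takes order $n^2$ operations plus a projection in a changing norm. Mhammedi & Gatmiry (2023), Wang et al. (2026) and Bai et al. (2026) progressively removed the cost of that projection. The $n^2$ term remains in all three, because each round multiplies a dense matrix by a new vector.

The usual quantum linear algebra does not remove this term. The Newton update calls for a classical vector of inverse-polynomial accuracy, and the cost of reading a vector from a quantum state grows linearly with the inverse accuracy. We get around this by reducing the product to small integer products and reading those out exactly.

**Problem Setting.** We keep the assumptions of He et al. (2024, Theorem 1). The set $\mathcal K$ has diameter at most $D$, and we place the origin in it. Each $f_t$ is $\alpha$-exp-concave with $\|\nabla f_t\|\le G$ on $\mathcal K$. It is $\beta$-smooth on a neighborhood of $\mathcal K$ of radius $r_0>0$, where it may be queried. These parameters are known. The adversary is completely adaptive: it chooses $f_t$ after seeing $x_t$.

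Feedback is the oracle $Q_{f_t}|x\rangle|q\rangle=|x\rangle|q+f_t(x)\rangle$. Following Jordan (2005), we use fixed-point registers of a precision chosen by the player, with cyclic addition. Without cyclic addition, our one query becomes two, one to compute and one to uncompute.

To measure time we use a classical random access machine that controls a quantum circuit. The circuit may read the classical memory in superposition at polylogarithmic cost (QRAM). This standard resource is not used by He et al., and we need it only for the time bounds. Oracle calls and Euclidean projections are counted separately.

**Contribution.** Our results are as follows.

- We strengthen Theorem 1 of He et al. Our algorithm has regret $O((DG+1/\alpha)n\log(2+T/n^2))$, makes one query per round, and takes time $\widetilde O(n^{2-c})$ in every round. With a different parameter it takes amortized time $\widetilde O(n^{3/2+\varepsilon})$ over polynomially long horizons (Theorem 1 and Table 1).
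- The speedup comes from a quantum procedure for *exact* integer matrix–vector products. After polynomial classical preprocessing, it multiplies a $k\times k$ matrix by any vector in time $\widetilde O(k^{3/2+\varepsilon})$ (Lemma 3).
- The result extends to classical gradient feedback and to non-smooth losses (Theorem 2). Over quasi-polynomial horizons the $\varepsilon$ can be dropped (Theorem 3).

The running time is the main improvement. The smaller argument of the logarithm comes from tuning the regularizer, which is also possible classically.

**Table 1.** Methods with $O((DG+1/\alpha)n\log T)$ regret against a completely adaptive adversary.

| Paper | Feedback per round | Projection | Other time per round |
|---|---|---|---|
| Hazan et al. (2007) | Gradient | Mahalanobis | $O(n^2)$ |
| He et al. (2024) | 4 quantum queries | Mahalanobis | $\widetilde O(n^2)$ |
| Bai et al. (2026) | Gradient | Euclidean | $O(n^2)$ |
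| This work, all $T$ | 1 quantum query, or gradient | Euclidean | $\widetilde O(n^{2-c})$ |
| This work, $T\ge n^{C(\varepsilon)}$ | 1 quantum query, or gradient | Euclidean | $\widetilde O(n^{3/2+\varepsilon})$, amortized |

Section 2 fixes notation and tools. Section 3 describes the algorithm and Section 4 analyzes it. Section 5 contains the extensions, and Section 6 discusses limitations. Related work is in Appendix A and proofs are in Appendix B.

## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi_{\mathcal K}$ for Euclidean projection, and $[a]_+=\max\{a,0\}$. The transpose is $M^{\mathrm T}$ and the adjoint is $M^*$.

Rounding $D$ and $G$ up to powers of two and rescaling, we assume $D=G=1$ outside the theorem statements. This replaces $\alpha$ by $\alpha DG$ and divides the regret by $DG$.

The notation $\widetilde O$ hides factors polylogarithmic in $n$, $T$, the inverse failure probability, and the rescaled values of $1/\alpha$, $\beta$ and $1/r_0$. Constants may depend on a fixed $\varepsilon\in(0,1/2)$.

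### 2.2. Basic Concepts and Frameworks

A *lookup* is the gate $|i\rangle|z\rangle\mapsto|i\rangle|z\oplus a_i\rangle$ for a classical table $(a_i)$. We allow arbitrary rotations, since compiling them into a finite gate set costs a polylogarithmic factor.

The *flagged part* of a state is its component with all ancillas equal to zero. A circuit *has block $Z$* if it maps $|0\rangle\otimes\xi$ to a state with flagged part $Z\xi$. We use two standard tools.

- **Linear combinations** (Childs & Wiebe, 2012). Given circuits with blocks $Z_j$ and probabilities $p_j$, one controlled use of each gives a circuit with block $\sum_jp_jZ_j$.
- **Fixed-point amplification** (Yoder et al., 2014). Suppose a circuit prepares a state whose flagged part has norm at least a known $a>0$. Then $O(a^{-1}\log(1/\eta))$ uses of the circuit and its inverse produce the normalized flagged part with probability at least $1-\eta$.

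Our online framework is the follow-the-approximate-leader form of the online Newton step (Hazan et al., 2007). It minimizes a regularized sum of quadratic lower bounds on past losses. Given surrogate gradients $h_1,h_2,\dots$, the Hessian of that sum is
$$A_t=\lambda I+\gamma\sum_{s\le t}h_sh_s^{\mathrm T}.$$

## 3. Quantum Lazy Online Newton Method

The method has two quantum subroutines. The first is Jordan's gradient estimator.

**Lemma 1.** For $\zeta,\delta\in(0,1)$, one query to $Q_{f_t}$ and $\widetilde O(n)\operatorname{polylog}(1/\zeta)$ gates give a vector $g_t$ with $\|g_t-\nabla f_t(x_t)\|\le\zeta$, with probability at least $1-\delta$.

The second subroutine computes exact products. It needs a circuit whose block is a given matrix at the scale of its operator norm. We obtain one by adapting the dimension reduction used in unitary synthesis (OpenAI, 2026; Berry et al., 2026). We give a full proof, because we need tables of polynomial size.

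**Lemma 2.** Let $k$ be a power of two, let $X$ be a $k\times k$ matrix with $\|X\|\le1$, and let $\eta\in(0,1/2)$. In classical time $k^{O(1)}\operatorname{polylog}(1/\eta)$ one can compute a circuit and its tables such that the circuit has $k^\varepsilon\operatorname{polylog}(k/\eta)$ gates and lookups, and its block is within $\eta$ of $X/2$.

We compute a product $Mv$ modulo several small primes. For a residue $a\in\{0,\dots,p-1\}$, its *random lift* is $a-p$ with probability $a/p$, and $a$ otherwise. The lift has mean zero. Lifting all entries independently gives $\widehat M$ and $\hat v$ with $\widehat M\hat v\equiv Mv\pmod p$. Both $\|\widehat M\|$ and the entries of $\widehat M\hat v$ are then only $\widetilde O(\sqrt k)$ with high probability.

Algorithm 1 approaches $\widehat M\hat v$ from below. The residual is a nonnegative integer vector, so any index sampled from it can safely be incremented.

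**Algorithm 1: Exact product modulo $p$**

*Input:* a vector $v$, a bound $Y$, and the tables and column sums of $\widehat M$.

1. Draw a fresh random lift $\hat v$ of $v$.
2. Set $y=-Y\mathbf 1$ and $s=\mathbf 1^{\mathrm T}\widehat M\hat v+kY$. Report failure if $s\notin[0,2kY]$.
3. While $s>0$:
   - Prepare a state with flagged part proportional to $\widehat M\hat v-y$.
   - Amplify it and measure an index $i$.
   - Set $y_i\leftarrow y_i+1$ and $s\leftarrow s-1$.
4. Return $y\bmod p$.

The iteration with counter $s$ uses the circuit of Lemma 2 about $kY/s$ times. The total is a harmonic sum of size $\widetilde O(k^{3/2})$.

**Lemma 3 (Exact products).** There is $C=C(\varepsilon)\ge3$ with the following property. Let $M\in\mathbb Z^{k\times k}$ have entries of absolute value below $2^b$. A classical algorithm running in time $k^C\operatorname{poly}(b,\log(1/\delta))$ produces tables that are valid with probability at least $1-\delta$. Given valid tables and any $v\in\mathbb Z^k$ with entries of absolute value below $2^b$, a quantum algorithm returns $Mv$ with probability at least $1-\delta$, in time
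$$k^{3/2+\varepsilon}\operatorname{poly}(b,\log(k/\delta)).$$

We apply Lemma 3 to the $k\times k$ tiles of a fixed-point matrix $B\approx A_\tau^{-1}$, where $\tau$ is an earlier round. Tables are expensive, so we change $\tau$ rarely and build the new tables in the background. Rounds are grouped into *batches* of length $n$.

**Algorithm 2: Quantum Lazy Online Newton Method**

*Input:* parameters $\gamma,\lambda,\zeta$ and a tile size $k\le n$.

Set $\tau=0$. Let $B$ be a scalar matrix within $\zeta/(8T)$ of $I/\lambda$, which needs no tables. For $t=1,\dots,T$:

1. Compute a fixed-point vector $\hat b_t$ within $\zeta$ of
$$b_t=\gamma\sum_{s\le\tau}(h_s^{\mathrm T}x_s)h_s-\sum_{s<t}h_s .$$
2. Compute $y_t=B\hat b_t$ exactly, tile by tile, using Lemma 3.
3. Play $x_t=\Pi_{\mathcal K}(y_t)$. Receive $Q_{f_t}$ and obtain $g_t$ from Lemma 1.
4. With $w_t=y_t-x_t$, compute a fixed-point vector $h_t$ within $\zeta$ of
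$$\bar h_t=g_t+\frac{[-g_t^{\mathrm T}w_t]_+}{\max\{\|w_t\|^2,\zeta^2\}}\,w_t .$$
5. Carry out a $1/n$ share of the current batch's background job.

*Background job of the batch $\sigma+1,\dots,\sigma+n$, for $\sigma=n,2n,\dots$:* Compute $A_\sigma$. If $\operatorname{tr}(B(A_\sigma-A_\tau))>1$, perform a *rebuild*:

- Compute a fixed-point matrix $B'$ with $\|B'-A_\sigma^{-1}\|\le\zeta/(8T)$, and the tables for its tiles.
- At the end of the batch, set $B\leftarrow B'$ and $\tau\leftarrow\sigma$.

Step 4 is the gradient correction of Cutkosky (2020), with the denominator bounded below for numerical stability. Lemmas 1–3 are proved in Appendices B.1–B.3.

## 4. Parameters Selection and Regret Analysis

Let $\gamma$ be the largest power of two not exceeding $\frac14\min\{1,\alpha\}$, and set
$$\lambda=\frac n\gamma,\qquad \zeta=\frac1{12T^2},\qquad \phi(r)=r-\frac\gamma2r^2 .$$
Let $\tau_t$ be the value of $\tau$ used in round $t$, and put $y_t^\star=A_{\tau_t}^{-1}b_t$. Let $\mathcal E$ be the event that all calls to Lemmas 1 and 3 succeed.

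The first lemma accounts for the projection and for all numerical errors.

**Lemma 4.** On $\mathcal E$, for every $t$ and every $u\in\mathcal K$, we have $\|h_t\|\le2$ and
$$f_t(x_t)-f_t(u)\le\phi\big(h_t^{\mathrm T}(x_t-u)\big)+4\zeta,\qquad h_t^{\mathrm T}(y_t^\star-x_t)\ge-5T\zeta .$$

The second shows that the stored matrix stays close to the current one, although it seldom changes.

**Lemma 5.** On $\mathcal E$, we have $A_t\preceq4A_{\tau_t}$ for every $t$. The number of rebuilds is $O(n\log(2+T))$.

**Theorem 1.** Fix $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$. Algorithm 2 makes one query and one Euclidean projection per round. With probability at least $1-\delta$, against any completely adaptive adversary,
$$R(T)=O\left(\Big(DG+\frac1\alpha\Big)\,n\log\Big(2+\frac T{n^2}\Big)\right),$$
and the following time bounds hold.

1. For $\varepsilon=1/4$ and $k=\lceil n^{1/(2C(1/4))}\rceil$, every round takes time $\widetilde O(n^{2-c})$, where $c=1/(8C(1/4))$.
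2. For $k=n$, the total time is $\widetilde O(Tn^{3/2+\varepsilon}+n^{C(\varepsilon)+1})$. In particular, the amortized time is $\widetilde O(n^{3/2+\varepsilon})$ when $T\ge n^{C(\varepsilon)}$.

These statements are proved in Appendices B.4–B.6.

## 5. Extensions

### 5.1. Classical Gradient Feedback

The loss oracle is used only to produce $g_t$. If the adversary reveals $\nabla f_t(x_t)$, we round it and skip Lemma 1, and Theorem 1 holds unchanged. The speedup therefore applies to ordinary online exp-concave optimization, including online least squares, with classical inputs and outputs.

### 5.2. Non-smooth Loss Functions

A random shift of the query grid removes the need for smoothness.

**Theorem 2.** Suppose that each $f_t$ is $\alpha$-exp-concave and $G$-Lipschitz on the $r_0$-neighborhood of $\mathcal K$, but not necessarily differentiable. With a randomly shifted gradient estimator, all conclusions of Theorem 1 hold.

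The proof is in Appendix B.7.

### 5.3. Quasi-polynomial Horizons

Algorithm 1 can also be run on top of existing unitary synthesis circuits. We use the following consequence of Berry et al. (2026). For any fixed accuracy, there is an oracle circuit with $\operatorname{polylog}N$ gates, qubits and queries that approximates the channel of any $N\times N$ unitary in diamond norm. The Boolean oracle depends on the unitary, and each of its values is classically computable in time $\operatorname{poly}(N)$.

**Theorem 3.** The regret, query and projection bounds of Theorem 1 can be attained in total time $\widetilde O\big(Tn^{3/2}+2^{\operatorname{polylog}n}\big)$.

The proof is in Appendix B.8.

## 6. Conclusion and Discussion

A quantum player with QRAM can attain logarithmic regret against a completely adaptive adversary in less time per round than it takes to read its Newton matrix. The exponent is below $2$ for every horizon, and it approaches $3/2$ over long polynomial horizons.

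The result is asymptotic. Our constant $C(\varepsilon)$ is very large, so $c$ is very small, and the tables need more memory than the Newton matrix. We prove no time lower bound, classical or quantum, so the speedup is measured against published algorithms. It remains open whether the exponent $3/2$ can be reached for all horizons, and whether it can be lowered.

## A. Extended Related Works

### A.1. Online Exp-concave Optimization

On a Euclidean ball, Mhammedi & Gatmiry (2023) and Wang et al. (2026) obtain total time $\widetilde O(n^2T+n^\omega\sqrt T)$, where $\omega$ is the matrix multiplication exponent. Bai et al. (2026) obtain $O(n^2)$ time and one Euclidean projection in every round, on any compact convex set. Like them, we project an unconstrained iterate and use Cutkosky's correction. They rescale the corrected gradient, whereas we center the quadratic surrogate at the played point.

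Sketching (Luo et al., 2016) is faster, but its regret depends on the spectrum of the gradients. Counting matrix updates through the growth of a determinant is a device of Abbasi-Yadkori et al. (2011).

### A.2. Quantum Algorithms

He et al. (2022; 2024) brought Jordan's estimator to online optimization. Random shifts for non-smooth functions appear there and in van Apeldoorn et al. (2020) and Chakrabarti et al. (2020).

The unitary synthesis problem is due to Aaronson & Kuperberg (2007). Rosenthal (2021) gave an $\widetilde O(\sqrt N)$ algorithm, OpenAI (2026) gave a polylogarithmic one, and Berry et al. (2026) made the oracle classically computable. Replacing a unitary by a labelled family of smaller ones is an idea of this line of work. Our proof of Lemma 2 combines it with four other known ideas:

- the cosine–sine decomposition in circuit synthesis (Shende et al., 2006);
- charging each gate for the squared amplitude that enters it (Belovs & Yolcu, 2023);
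- the catalyst argument for transducers (Belovs et al., 2024);
- geometric correction of residuals (Rosenthal, 2024).

For the online matrix–vector problem (Henzinger et al., 2015) over the Boolean semiring, Grover search gives time $\widetilde O(n^{3/2})$ per vector. That argument does not give integer products. Tomography with cost linear in the inverse accuracy is due to van Apeldoorn et al. (2023), and Chen et al. (2025) refine an estimate by amplifying its residual. Algorithm 1 also amplifies a residual. The random modular lifts and the one-sided integer residual make its answer exact, at a cost polynomial in the number of bits.

## B. Proof Details

### B.1. Proof of Lemma 1

Write $f=f_t$, $x=x_t$ and $g=\nabla f(x)$. Let $j=\lceil n/\delta\rceil+1$, and let $N$ be the least power of two with $N\ge4\sqrt n(j+1)/\zeta$. Let $\rho$ be the largest power of two such that
$$2\rho(\beta nN^2+1)\le\delta/2,\qquad \rho N\sqrt n\le r_0/2 .$$
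Round $x$ down to $\hat x\in\rho\mathbb Z^n$.

Use a value register of resolution $\rho^2$ and modulus $4\rho$. Prepare it in the Fourier state on which adding $a$ acts as the phase $e^{2\pi ia/(4\rho)}$. One query then produces
$$N^{-n/2}\sum_{w\in\{0,\dots,N-1\}^n}e^{2\pi i\hat f(\hat x+\rho w)/(4\rho)}|w\rangle,\qquad |\hat f-f|\le\rho^2 .$$

On this grid, $f$ differs from its tangent plane at $x$ by at most $\beta\rho^2N^2n/2$. Up to a common phase, each phase above therefore differs from $2\pi g^{\mathrm T}w/4$ by at most $2\rho(\beta nN^2+1)\le\delta/2$. So the state is within $\delta/2$ of the product state with those linear phases.

Apply the inverse Fourier transform in each coordinate and measure $m\in[-N/2,N/2)^n$. For the product state, phase estimation (Nielsen & Chuang, 2000, §5.2.1) gives
$$\Pr\big[|m_i-Ng_i/4|>j+1\big]\le\frac1{2(j-1)}\le\frac\delta{2n}.$$
There is no wraparound, since $|g_i|\le1$ and $j+1<N/4$. A union bound shows that $g_t=4m/N$ has error at most $\zeta$ with probability at least $1-\delta$. Each of the $n+1$ registers has logarithmic length, which gives the gate count. ∎

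### B.2. Proof of Lemma 2

A *network* on $\nu$ modes is a sequence of unitaries $V_1,\dots,V_J$ on $\mathbb C^\nu$, called nodes. Each $V_j$ acts only on a set $I_j$ of coordinates, and its *width* is $|I_j|$. For an input $\xi\in\mathbb C^N$, put $\psi_0=\xi\oplus0$ and $\psi_j=V_j\psi_{j-1}$, and define
$$\operatorname{cost}(\xi)=\sum_j|I_j|^\varepsilon\,\big\|\psi_{j-1}|_{I_j}\big\|^2 .$$
The network *realizes $U$ with cost $L$* if $\psi_J=U\xi\oplus0$ and $\operatorname{cost}(\xi)\le L\|\xi\|^2$ for all $\xi$. A *Hadamard node* has width two and maps $(a,b)$ to $(a+b,a-b)/\sqrt2$.

Choose constants $d=2^{H-1}\ge8$ and a power of two $N_0\ge2d$ such that
$$2H(4/d)^\varepsilon\le\varepsilon/4,\qquad \varepsilon N_0^\varepsilon\ge16dH. \tag{1}$$

**Step 1: Isometries.** We claim that any isometry $E:\mathbb C^m\to\mathbb C^{2^Hm}$ can be applied by $2^H-1$ nodes of width $2m$, arranged in $H$ layers of disjoint nodes.

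For $H=1$, complete $E$ to a unitary. For $H>1$, split $E$ into halves $E_0,E_1$ and take thin QR factorizations $E_a=Q_aC_a$. The map $y\mapsto(C_0y,C_1y)$ is an isometry, so one node applies it. The isometries $Q_0,Q_1$ are then applied by induction.

The cost on input $y$ is at most $H(2m)^\varepsilon\|y\|^2$. The reversed network maps $Ey$ to $y\oplus0$ with the same cost bound.

**Step 2: Reducing the width.** We claim that any unitary $U$ of order $N>N_0$ is realized with cost $N^\varepsilon$ by $O(dN)$ Hadamard nodes and at most $4d^2$ other nodes, each of width at most $(1-\frac1{2d})N$.

Partition the coordinates into $d$ groups with sizes between $N/(2d)$ and $2N/d$. Fix a group of size $m$. Write $\xi=(x,y)$ and $U\xi=(x',y')$, where $y$ and $y'$ are the coordinates in that group. The cosine–sine decomposition gives
$$U=(L_1\oplus L_2)\begin{pmatrix}I_{N-2m}&0&0\\0&\cos\Theta&i\sin\Theta\\0&i\sin\Theta&\cos\Theta\end{pmatrix}(R_1\oplus R_2).$$
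Here $L_1,R_1$ are unitaries of order $N-m$, the matrices $L_2,R_2$ are unitaries of order $m$, and $\Theta$ is real diagonal. Define two isometries and two unitaries by
$$Ey=R_1^*(0,R_2y),\qquad Fy'=L_1(0,L_2^*y'),\qquad W_\pm=L_1(I\oplus e^{\pm i\Theta})R_1 .$$
They satisfy
$$W_\pm(x\pm Ey)=x'\pm Fy'. \tag{2}$$
Indeed, if $R_1x=(a_1,a_2)$ and $R_2y=a_3$, both sides equal $L_1\big(a_1,e^{\pm i\Theta}(a_2\pm a_3)\big)$.

Since $2^Hm\ge N$, Step 1 applies to $E$ and $F$ after padding with zero rows. By (2), the following network realizes $U$.

1. Map $y$ to $Ey$.
2. Use Hadamard nodes to form $(x\pm Ey)/\sqrt2$.
3. Apply $W_+$ and $W_-$ to the respective vectors.
4. Use Hadamard nodes to obtain $(x',Fy')$.
5. Map $Fy'$ back to $y'$.

For a unit vector $\xi$, its cost is at most
$$(N-m)^\varepsilon+2\cdot2^\varepsilon+H(2m)^\varepsilon(\|y\|^2+\|y'\|^2).$$

Now use $H-1$ Hadamard layers to split $\xi$ into $d$ copies of $\xi/\sqrt d$. Process each copy with a different group. All copies become $U\xi/\sqrt d$, so reversing the splitting gives $U\xi\oplus0$.

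Over the $d$ groups, the quantities $\|y\|^2+\|y'\|^2$ sum to $2$. By (1), the total cost is at most
$$\Big(1-\frac1{2d}\Big)^\varepsilon N^\varepsilon+4H+\frac{2H}d\Big(\frac{4N}d\Big)^\varepsilon\le\Big(1-\frac\varepsilon{4d}\Big)N^\varepsilon+4H\le N^\varepsilon .$$
There are $d(2+2(2d-1))=4d^2$ nodes besides the Hadamard nodes. Their widths are $N-m$ or $2m\le N/2$, which proves the claim.

**Step 3: Recursion and precision.** Start from the single node $U$. Repeatedly replace each node of width above $N_0$ by the network of Step 2, using fresh auxiliary modes. A replacement preserves the output and does not increase the cost. The recursion has depth $O(d\log N)$ and branching at most $4d^2$. We end with a network of cost $N^\varepsilon$ whose nodes have width at most $N_0$. At most $J_{\max}=N^{O(d\log d)}$ nodes are created in all.

In finite precision, store each node as a product of two-level rotations and phases with dyadic angles, so that it is exactly unitary. Cosine–sine and QR factorizations can be computed in time polynomial in the order and the inverse of the permitted residual (Van Loan, 1985). Steps 1 and 2 use only the factorization identities and norm bounds. Hence, in time $\operatorname{poly}(w,1/\kappa)$, we can replace a node of width $w$ by a network with output error at most $\kappa$ and cost at most $w^\varepsilon+\kappa$ on unit inputs.

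Such a replacement moves each later $\psi_j$ by at most $\kappa$. It therefore raises the total cost by at most $\kappa+2\kappa NJ_{\max}$. An inverse-polynomial $\kappa$ thus gives, in polynomial time, a network satisfying
$$\|\psi_J-U\xi\oplus0\|\le\tfrac18,\qquad \sum_j\big\|\psi_{j-1}|_{I_j}\big\|^2\le2N^\varepsilon\qquad(\|\xi\|=1). \tag{3}$$
Pad each node to width $N_0$ with fresh idle modes. This does not affect (3).

**Step 4: From the network to a circuit.** Call a pair $(j,i)$ with $i\in I_j$ a *port*. On the space spanned by the ports, let $\Gamma=\bigoplus_jV_j|_{I_j}$. Let $P$ be the permutation sending $(j,i)$ to $(j',i)$, where $j'$ is the next node touching mode $i$, in cyclic order.

The first ports of the modes span a copy of $\mathbb C^\nu$. Let $\mathcal V$ be the span of the remaining ports. The vector with entry $\psi_{j-1}(i)$ at port $(j,i)$ has the form $\psi_0\oplus v$, and $\|v\|^2\le2N^\varepsilon$ by (3). A mode does not change between consecutive nodes that touch it, so
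$$P\Gamma(\psi_0\oplus v)=\psi_J\oplus v. \tag{4}$$

Let $q$ be the least power of two with $q\ge128N^\varepsilon$. On $(\mathbb C^\nu)^{\oplus q}\oplus\mathcal V$, let $\mathcal W$ apply $P\Gamma$ to the $a$-th summand together with $\mathcal V$, successively for $a=1,\dots,q$. Define the isometry $\iota\xi=q^{-1/2}(\psi_0,\dots,\psi_0)\oplus0$. By (4),
$$\mathcal W\big(\iota\xi+q^{-1/2}v\big)=q^{-1/2}(\psi_J,\dots,\psi_J)\oplus q^{-1/2}v .$$
Applying $\iota^*$ and using (3) gives
$$\|\iota^*\mathcal W\iota-U\|\le\tfrac18+\sqrt{2N^\varepsilon/q}\le\tfrac14 .$$

The space has polynomial dimension, so after padding it fits in $O(\log N)$ qubits. Each of the $q$ factors of $\mathcal W$ consists of basis permutations and a direct sum of unitaries of constant order $N_0$. These are implemented as follows.

- A permutation takes one lookup to write the image, one in the inverse table to erase the argument, and a swap.
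- A direct sum takes a lookup of the block's angles, controlled rotations, and a second lookup to erase the angles.
- The map $\iota$ takes $\log_2q$ Hadamard gates and a permutation.

The circuit therefore has $N^\varepsilon\operatorname{polylog}N$ gates and lookups, and its tables are computed in polynomial time.

Given $X$, apply this construction with $N=2k$ to the unitary
$$U=\begin{pmatrix}X&(I-XX^*)^{1/2}\\(I-X^*X)^{1/2}&-X^*\end{pmatrix}. \tag{5}$$
The error in computing $U$ is included in the first bound of (3). We obtain a circuit whose block is within $1/4$ of $X$.

**Step 5: Reducing the error.** Put $X_0=X$. Given $X_j$ with $\|X_j\|\le1$, build a circuit whose block $Z_j$ is within $1/4$ of $X_j$. Simulate this circuit classically to compute $\widehat Z_j$ within $\eta/2$ of $Z_j$, and set $X_{j+1}=2(X_j-\widehat Z_j)$. Then $\|X_{j+1}\|\le1$. For $m=\lceil\log_2(3/\eta)\rceil$,
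$$X=\sum_{j<m}2^{-j}\widehat Z_j+2^{-m}X_m .$$
A linear combination of circuits has block $\sum_{j<m}2^{-j-1}Z_j+2^{-m}I$. Its distance from $X/2$ is at most $\eta/2+\frac32\cdot2^{-m}\le\eta$. ∎

### B.3. Proof of Lemma 3

Pad $k$ to a power of two. Every entry of $Mv$ has absolute value below $k4^b$. By the Chinese remainder theorem, it suffices to compute $Mv$ modulo each of the first $P=2b+\log_2k+1$ primes. These primes are $O(P\log P)$. Fix one of them, $p$, and put
$$\ell=\lceil\ln(3kP/\delta)\rceil,\qquad \mu=4p\lceil\sqrt{k\ell}\rceil,\qquad Y=p\mu,\qquad \eta=\frac{e^{-\ell}}{(8kY)^2}.$$

**Preprocessing.** Draw the random lift $\widehat M$. Its entries are independent, have mean zero and absolute value at most $p$, and each ranges over an interval of length $p$. For real unit vectors $u,w$, Hoeffding's inequality gives
$$\Pr[u^{\mathrm T}\widehat Mw>\mu/2]\le e^{-8k\ell}.$$
The unit sphere has a $1/4$-net of size at most $9^k$, and $\|\widehat M\|$ is at most twice the maximum of $u^{\mathrm T}\widehat Mw$ over this net. Hence
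$$\Pr[\|\widehat M\|>\mu]\le81^ke^{-8k\ell}\le e^{-\ell}.$$

Call the tables valid if $\|\widehat M\|\le\mu$ for every prime. This has probability at least $1-\delta$. Store the column sums of $\widehat M$, and apply Lemma 2 to $\widehat M/\mu$ with accuracy $\eta$.

**The initial residual.** Fix valid tables and any $v$. Each coordinate of $\widehat M\hat v$ is a sum of $k$ independent mean-zero terms, each ranging over an interval of length at most $p^2$. By Hoeffding's inequality,
$$\|\widehat M\hat v\|_\infty\le Y$$
except with probability $2ke^{-32\ell}$. Assume that this bound holds.

Write $r=\widehat M\hat v-y$. The loop of Algorithm 1 starts with the invariant
$$r\in\mathbb Z_{\ge0}^k,\qquad s=\|r\|_1\le2kY,\qquad \|y\|_\infty\le Y. \tag{6}$$
Incrementing a coordinate with $r_i>0$ preserves (6). When $s=0$, the invariant gives $y=\widehat M\hat v\equiv Mv\pmod p$.

**One iteration.** A uniform superposition, lookups and a controlled rotation prepare the flagged vector $\hat v/(p\sqrt k)$. The circuit of Lemma 2 turns it into $\widehat M\hat v/(2Y\sqrt k)$, up to error $\eta$. In the same way, lookups in the classical array $y$ prepare $-y/(2Y\sqrt k)$. Their equal linear combination has a flagged part $z$ with
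$$\Big\|z-\frac r{4Y\sqrt k}\Big\|\le\eta .$$

Since $\|r\|\ge s/\sqrt k$ and $s\ge1$, we have $\|z\|\ge s/(8kY)$. The algorithm knows $s$. So fixed-point amplification produces $z/\|z\|$, with failure probability at most $\eta$, using
$$O\big((kY/s)\log(1/\eta)\big)$$
preparations and their inverses. The measured index has $r_i=0$ with probability at most $(8kY\eta)^2\le\eta$.

**Totals.** There are at most $2kY$ iterations, so the probability that any of them fails is at most $4kY\eta\le e^{-\ell}$. Over all primes, the failure probability is at most $P(2k+1)e^{-\ell}\le\delta$. The number of preparations for one prime is
$$\sum_{s=1}^{2kY}O\Big(\frac{kY}s\log\frac1\eta\Big)=k^{3/2}\operatorname{poly}(b,\log(k/\delta)).$$
Each takes time $k^\varepsilon\operatorname{poly}(b,\log(k/\delta))$, which proves the lemma. ∎

### B.4. Proof of Lemma 4

Since $2\gamma\le\alpha$, the function $e^{-2\gamma f_t}$ is concave. With $r=\nabla f_t(x_t)^{\mathrm T}(x_t-u)$, its tangent inequality reads $e^{2\gamma(f_t(x_t)-f_t(u))}\le1+2\gamma r$. Using $\ln(1+z)\le z-z^2/4$ on $(-1,1]$, we get
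$$f_t(x_t)-f_t(u)\le\phi(r). \tag{7}$$

The correction in Step 4 only shrinks the component of $g_t$ along $w_t$. Thus $\|\bar h_t\|\le\|g_t\|\le1+\zeta$, and $\|h_t\|\le2$.

The projection satisfies $w_t^{\mathrm T}(x_t-u)\ge0$, so $\bar h_t^{\mathrm T}(x_t-u)\ge g_t^{\mathrm T}(x_t-u)$. Hence $r\le h_t^{\mathrm T}(x_t-u)+2\zeta$. On $[-4,4]$ the function $\phi$ is nondecreasing and $2$-Lipschitz. Together with (7), this proves the first inequality.

For the second inequality, note that $\|x_s\|\le1$ and $\gamma\le1/4$ give $\|b_t\|\le3T$. Also $\|A_{\tau_t}^{-1}\|\le1/4$. Therefore $\|y_t^\star\|\le3T/4$ and
$$\|y_t-y_t^\star\|\le\frac\zeta{8T}\|\hat b_t\|+\frac\zeta4\le\zeta .$$
Because $0\in\mathcal K$, we have $\|w_t\|\le\|y_t\|\le T$.

If $\|w_t\|\ge\zeta$, then $\bar h_t^{\mathrm T}w_t\ge0$. Otherwise $\bar h_t^{\mathrm T}w_t\ge-2\zeta$. In both cases,
$$h_t^{\mathrm T}(y_t^\star-x_t)\ge\bar h_t^{\mathrm T}w_t-T\zeta-2\zeta\ge-5T\zeta .\qquad∎$$

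### B.5. Proof of Lemma 5

Each round adds a positive semidefinite matrix of trace at most $4\gamma\le1$ to $A_t$. By the arithmetic–geometric mean inequality,
$$\ln\det(A_T/\lambda)\le n\ln\Big(1+\frac T{\lambda n}\Big)\le n\ln\Big(1+\frac T{n^2}\Big). \tag{8}$$

Consider one background job and put $\Delta=A_\sigma-A_\tau\succeq0$. The tested trace differs from $\operatorname{tr}(A_\tau^{-1}\Delta)$ by at most $\frac\zeta{8T}\operatorname{tr}\Delta\le\frac12$. There are two cases.

- If a rebuild occurs, then $\det A_\sigma\ge(1+\operatorname{tr}(A_\tau^{-1}\Delta))\det A_\tau\ge\frac32\det A_\tau$.
- If no rebuild occurs, then $\operatorname{tr}(A_\tau^{-1}\Delta)\le\frac32$, so $A_\sigma\preceq\frac52A_\tau$.

The first case and (8) bound the number of rebuilds.

In either case, every round $t$ of the following batch has $A_\sigma\preceq\frac52A_{\tau_t}$ and $t\le\sigma+2n$. For the first two batches, the same holds with $\sigma=0$. Since $\lambda\ge4n$,
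$$A_t\preceq A_\sigma+2nI\preceq4A_{\tau_t}.\qquad∎$$

### B.6. Proof of Theorem 1

**Probability.** Give each subroutine call failure probability $\delta/(3Tn^2)$. There are $T$ gradient estimates, at most $Tn^2$ tile products and at most $Tn^2$ tile preprocessings. Each call draws fresh randomness after its input is fixed, and valid tables work for every vector. So each guarantee holds conditionally on any past without a failure, whatever the adversary does. A union bound gives $\Pr[\mathcal E]\ge1-\delta$. We work on $\mathcal E$.

**Regret.** Set $\tau_{T+1}=T$ and define
$$F_t(y)=\frac\lambda2\|y\|^2+\sum_{s<t}h_s^{\mathrm T}(y-x_s)+\frac\gamma2\sum_{s\le\tau_t}\big(h_s^{\mathrm T}(y-x_s)\big)^2 .$$
For $t\le T$, this quadratic has Hessian $A_{\tau_t}$ and minimizer $y_t^\star$. Because $\tau_t$ is nondecreasing, $F_{t+1}(y)\ge F_t(y)+h_t^{\mathrm T}(y-x_t)$. Completing the square and applying Lemmas 4 and 5 gives
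$$\begin{aligned}\min F_{t+1}&\ge\min F_t+h_t^{\mathrm T}(y_t^\star-x_t)-\tfrac12h_t^{\mathrm T}A_{\tau_t}^{-1}h_t\\&\ge\min F_t-5T\zeta-2h_t^{\mathrm T}A_t^{-1}h_t .\end{aligned}$$

We have $\min F_1=0$. For $u\in\mathcal K$ we also have
$$F_{T+1}(u)\le\frac\lambda2-\sum_t\phi\big(h_t^{\mathrm T}(x_t-u)\big).$$
The matrix determinant lemma gives
$$\gamma h_t^{\mathrm T}A_t^{-1}h_t=1-\frac{\det A_{t-1}}{\det A_t}\le\ln\frac{\det A_t}{\det A_{t-1}} .$$
Summing over $t$ and using Lemma 4 and (8), we obtain
$$R(T)\le\frac n{2\gamma}+\frac{2n}\gamma\ln\Big(1+\frac T{n^2}\Big)+9T^2\zeta\le\frac n\gamma\Big(1+2\ln\Big(1+\frac T{n^2}\Big)\Big).$$
Since $1/\gamma\le8\max\{1,1/\alpha\}$, undoing the rescaling gives the stated bound.

**Time.** All stored numbers have $\widetilde O(1)$ bits. In particular, the denominator in Step 4 is at least $\zeta^2$, so that step needs only this many bits of $x_t$. With running sums, Steps 1, 3 and 4 take time $\widetilde O(n)$.

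Forming $A_\sigma$ from $A_{\sigma-n}$ takes one product of $n\times n$ integer matrices, after scaling. This costs $\widetilde O(n^{2.38})$ time (Coppersmith & Winograd, 1990). The trace test costs $\widetilde O(n^2)$.

To invert $A_\sigma$, start from $Z\approx I/(\lambda+T)$ and iterate $Z\leftarrow2Z-ZA_\sigma Z$ with rounding. The residual $I-A_\sigma Z$ starts with norm at most $1-\Omega(\lambda/(\lambda+T))$. Each iteration squares it, up to the rounding error. Thus $\widetilde O(1)$ iterations at $\widetilde O(1)$ bits suffice. Spread over a batch, all this matrix work takes $\widetilde O(n^{1.38})$ time per round.

There are $O(n^2/k^2)$ tiles. By Lemma 3, Step 2 takes time $\widetilde O(n^2k^{\varepsilon-1/2})$, which dominates $n^{1.38}$ because $k\le n$. The tables of one rebuild take time $\widetilde O(n^2k^{C-2})$, spread over $n$ rounds. Every round therefore takes time
$$\widetilde O\big(n^2k^{\varepsilon-1/2}+nk^{C-2}\big).$$
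For $\varepsilon=1/4$ and $k=\lceil n^{1/(2C)}\rceil$, this is $\widetilde O(n^{2-1/(8C)}+n^{3/2})$, which proves part 1.

By Lemma 5 there are $\widetilde O(n)$ rebuilds, so the total time is
$$\widetilde O\big(Tn^2k^{\varepsilon-1/2}+n^3k^{C-2}\big).$$
Taking $k=n$ proves part 2. ∎

### B.7. Proof of Theorem 2

Keep $N$ from Appendix B.1, and let $\delta$ denote the failure probability allowed for one estimate. Run the same circuit with $\hat x$ replaced by a uniformly random point
$$z\in\hat x+\rho\{0,\dots,N'-1\}^n,$$
where the powers of two $N'$ and $\rho$ are chosen below.

Fix a subgradient $g(\cdot)$ at each grid point, so that $\|g(\cdot)\|\le1$. For $w\in\{0,\dots,N-1\}^n$, convexity gives
$$0\le f(z+\rho w)-f(z)-\rho g(z)^{\mathrm T}w\le\rho\big(g(z+\rho w)-g(z)\big)^{\mathrm T}w .$$
The laws of $z$ and $z+\rho w$ are within total variation distance $nN/N'$. So the right side has expectation at most $2\rho n^{3/2}N^2/N'$.

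The phase error $\theta_w$, relative to the linear phase with slope $g(z)$, therefore satisfies
$$\mathbb E|\theta_w|\le\pi n^{3/2}N^2/N'+2\rho .$$
Since $|e^{i\theta}-1|^2\le2|\theta|$, the expected distance from the ideal product state is at most $(2\pi n^{3/2}N^2/N'+4\rho)^{1/2}$.

Choose $N'$ polynomially large and then $\rho$ polynomially small, so that this distance is at most $\delta/2$ and $\rho(N+N')\sqrt n\le\min\{\zeta,r_0/2\}$. As in Appendix B.1, with probability at least $1-\delta$ we obtain $\|g_t-g(z)\|\le\zeta$, where $\|z-x_t\|\le\zeta$.

The directional derivative of $f$ at $z$ along $u-z$ is at least $g(z)^{\mathrm T}(u-z)$. Hence the proof of (7) applies at $z$, with $|r|\le2$, and gives
$$f(x_t)-f(u)\le\zeta+\phi\big(g(z)^{\mathrm T}(z-u)\big)\le\phi\big(g(z)^{\mathrm T}(x_t-u)\big)+3\zeta .$$
Lemma 4 now holds with $7\zeta$ in place of $4\zeta$. The error term in Appendix B.6 becomes $12T^2\zeta=1$, and the rest of the proof is unchanged. ∎

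### B.8. Proof of Theorem 3

Given $X$ with $\|X\|\le1$, form $U$ as in (5). Let $\mathcal C$ be the synthesis circuit of Section 5.3 for $I\oplus U$, with diamond-norm error at most $1/4$ and any measurements deferred. Its oracle can be tabulated in time $2^{\operatorname{polylog}k}$.

Let $S$ be the NOT gate that exchanges the two summands. The block of $\mathcal C^*S\mathcal C$ is the image of $S$ under the adjoint of the implemented channel. It is therefore within $1/4$ of $(I\oplus U)^*S(I\oplus U)$. Consequently, the block of $\mathcal C^*S\mathcal CS$ is within $1/4$ of $U\oplus U^*$, whose upper left corner is $X$.

Use this circuit in place of Steps 1–4 of Appendix B.2. Step 5 still applies, and its classical simulation takes time $2^{\operatorname{polylog}k}\operatorname{polylog}(1/\eta)$. Lemmas 2 and 3 then hold without the factor $k^\varepsilon$, and with $2^{\operatorname{polylog}k}$ in place of the polynomial preprocessing time. The argument of Appendix B.6 with $k=n$ completes the proof. ∎
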